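# A short proof of the fundamental polynomial test and a corrected convergence theorem for normal quartic polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Wan, and Yang gave a discriminant test for global descent directions at a critical point of a normal quartic polynomial. They also stated that an algorithm based on it converges to a global minimizer when $n=2$. We prove the test, with its formulas for the optimal step and value, by completing two squares. We show by an example that the convergence theorem is false as stated. We then modify the algorithm so that the test is applied at noncritical points too and the local line search ends at the first stationary point. If the subproblems are solved exactly, the modified algorithm converges to a global minimizer of every normal quartic polynomial in two variables, and does so quadratically if the Hessian at the limit is nonsingular. For $n\ge3$, all its cluster points are global minimizers. The proofs are elementary and do not use the finiteness of the set of critical values.

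**Key words.** global optimization, normal quartic polynomial, global descent direction, counterexample

**AMS subject classifications.** 90C26, 90C30, 65K10

## 1. Introduction.

A quartic polynomial $f:\Re^n\to\Re$ is called *normal* if its fourth degree part is positive definite. Such polynomials arise in signal processing and were studied by Qi and Teo [9].

In [10], Qi, Wan, and Yang called $y$ a *global descent direction* of $f$ at $x$ if $f(x+ty)<f(x)$ for some real $t$. Their paper has two main results. The *fundamental polynomial test* [10, Theorem 3] identifies the global descent directions at a critical point and gives the best step along each. The *convergence theorem* [10, Theorem 18] asserts that, for $n=2$, an algorithm combining this test with Newton and gradient steps converges to a global minimizer, quadratically if the Hessian there is nonsingular. The test is proved by evaluating and comparing three critical values. The convergence theorem is deduced from the finiteness of the set of critical values, which rests on Whitney's theorem on real algebraic varieties [12].

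In [2], Arıkan, Burachik, and Kaya compared the critical values of a univariate quartic by means of curvature. In [3], Burachik and Kaya proposed a trajectory method for multivariate quartics and showed that it may miss the global minimizer. In [4], Cartis and Zhu derived global optimality conditions for quartically regularized cubics by completing squares. Our proof of the test uses the same classical device.

Can the two results of [10] be proved more simply? For the test, two identities give the full statement. The convergence theorem cannot be proved as stated, because it is false: the algorithm applies the test only at exact critical points, and it may never reach one. We therefore prove the conclusion of that theorem for a modified algorithm with the same search directions. The main point is that the discriminant also carries information at a noncritical point, where it bounds both the optimality gap and the progress of a step. These two bounds replace Whitney's theorem and the classification of critical points in [10]. We know of no earlier correction of the theorem.

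In section 2, we fix notation. In section 3, we prove the test and the two bounds. The counterexample is in section 4. In section 5, we state the modified algorithm and prove its convergence. Section 6 contains final remarks. No result of [10] is used in the proofs of our numbered statements.

## 2. Normal quartic polynomials.

Throughout, $f$ is a normal quartic polynomial with fourth degree part $Ax^4$, and $F=\nabla f$. The norm $\|\cdot\|$ is Euclidean. The level sets of $f$ are compact, so $f$ attains its minimum $f^*$ on a compact set $X^*$. Let $r(x)$ be the distance from $x$ to $X^*$.

For $x,y\in\Re^n$ with $y\ne0$, Taylor's formula gives
$$f(x+ty)=f(x)+tF(x)^Ty+\phi(t),\qquad \phi(t)=at^4-bt^3+ct^2, \tag{1}$$
where $a=Ay^4>0$, $b=-\frac16f'''(x)y^3$, and $c=\frac12f''(x)y^2$. Denote
$$\Delta=\Delta(x,y)=b^2-4ac.$$

The next proposition is classical; compare [5]. It is needed only when the global minimizers are not isolated.

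**Proposition 1.** *If $n=2$ and $X^*$ is infinite, then $f=f^*+\kappa g^2$, where $\kappa>0$ and $g$ is a quadratic polynomial whose zero set is an ellipse.*

*Proof.* The polynomial $h=f-f^*$ and its gradient vanish on $X^*$. On a line, $h$ has degree four and cannot have three double zeros. Hence no three points of $X^*$ are collinear, and five of them lie on a nondegenerate conic $g=0$.

Parametrize the conic as $(u_1(t),u_2(t))/v(t)$ with polynomials of degree at most two, omitting at most one point, chosen to be none of the five. Then $v^4h(u_1/v,u_2/v)$ has degree at most eight and five double zeros, so it vanishes identically. Thus the conic lies in $X^*$. Being bounded, it is an ellipse.

A polynomial vanishing on an ellipse is divisible by its equation, so $h=gh_1$. On the ellipse, $0=\nabla h=h_1\nabla g$ and $\nabla g\neq0$. Hence $g$ also divides $h_1$, and comparing degrees gives $h=\kappa g^2$. ∎

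## 3. Global descent directions.

The next theorem is [10, Theorem 3], with the additional estimates (4).

**Theorem 2** (fundamental polynomial test). *The polynomial $\phi$ in (1) takes a negative value if and only if $\Delta>0$. In particular, at a critical point $x$, $y$ is a global descent direction if and only if $\Delta>0$. If $\Delta>0$, a global minimizer of $\phi$ is*
$$t^*=\frac{3b\pm\sqrt{9b^2-32ac}}{8a}, \tag{2}$$
*with the plus sign if $b\ge0$ and the minus sign otherwise. Moreover,*
$$\phi(t^*)=-\frac{c^2}{4a}+\frac{9b^2c}{32a^2}-\frac{27b^4}{512a^3}-\frac{\sqrt{b^2(9b^2-32ac)^3}}{512a^3}, \tag{3}$$
$$\phi(t^*)\le-\frac{(t^*)^2\Delta}{8a}<0,\qquad (t^*)^2\ge\frac{\Delta}{8a^2}. \tag{4}$$

*Proof.* The first assertion follows from
$$4a\,\phi(t)=t^2\left[(2at-b)^2-\Delta\right]. \tag{5}$$

Let $\Delta>0$. Replacing $t$ by $-t$, we may assume $b\ge0$. Put
$$R=\sqrt{9b^2-32ac}=\sqrt{b^2+8\Delta}>b,\qquad s=t^*=\frac{R+3b}{8a},\qquad \beta=2as-b=\frac{R-b}{4}.$$
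Then $s,\beta>0$ and $\phi'(s)=0$, so $(t-s)^2$ divides $\phi(t)-\phi(s)$. Comparing the coefficients of $t^4$, $t^3$, and $t$ shows that the quotient is $at^2+\beta t+\beta s/2$. That is,
$$4a\,[\phi(t)-\phi(s)]=(t-s)^2\left[(2at+\beta)^2+b\beta\right]\ge0. \tag{6}$$
Hence $s$ is a global minimizer. Setting $t=0$ gives $\phi(s)=-\beta s^3/2$. This is (3), because
$$4096a^3\cdot\tfrac12\beta s^3=(R-b)(R+3b)^3=8\,(128a^2c^2-144ab^2c+27b^4+bR^3).$$
Finally, $\beta s\ge(R^2-b^2)/(32a)=\Delta/(4a)$ and $s\ge\sqrt{8\Delta}/(8a)$, which give (4). ∎

Let $S=\{y:\|y\|_\infty=1\}$, and define
$$\mu(x)=\max\Big\{0,\ \max_{y\in S}\Delta(x,y)\Big\}. \tag{7}$$
The inner maximization is the subproblem used at local minimizers in [10, section 5]. For $n=2$, it amounts to maximizing a univariate polynomial of degree at most six on each side of a square.

The next proposition holds at critical and noncritical points alike.

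**Proposition 3.** *There is a constant $C\ge1$, depending only on $f$, such that for every $x$,*
$$f(x)-f^*\le r(x)\|F(x)\|+C\,r(x)^2\mu(x). \tag{8}$$
*If $\mu(x)>0$, $y\in S$ attains the maximum in (7), $z=x+t^*y$, and $\sigma=\|z-x\|$, then*
$$f(x)-f(z)\ge\frac{\sigma^2\mu(x)}{C}-\sigma\|F(x)\|,\qquad \sigma^2\ge\frac{\mu(x)}{C}. \tag{9}$$

*Proof.* On $S$ we have $1\le\|y\|\le\sqrt n$, and $a$ lies between two positive constants. Write a point of $X^*$ nearest to $x$ as $x+ty$ with $y\in S$ and $0\le t\le r(x)$. By (5), $\phi(t)\ge-t^2\mu(x)/(4a)$, so (1) gives (8). Inserting (4) in (1) gives (9). ∎

## 4. A counterexample.

Fix $\rho>2$ and $\epsilon_1>0$. At a noncritical point $x$, Algorithm 3 of [10] uses the direction
$$d(x)=\begin{cases}d_N:=-\nabla F(x)^{-1}F(x)&\text{if $d_N$ exists and }F(x)^Td_N<-\epsilon_1\|d_N\|^\rho,\\ -F(x)&\text{otherwise,}\end{cases} \tag{10}$$
and minimizes $f$ over the line through $x$ in this direction. It tests for global descent only when $\|F(x)\|\le\epsilon_0$, and [10, Theorem 18] assumes $\epsilon_0=0$. The next theorem shows that the test may never be reached, even if the line search is exact.

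**Theorem 4.** *Let*
$$f(x)=x_1^2+x_2^2-3x_1x_2(x_1+x_2)+x_1^4+x_2^4.$$
*For all $\rho>2$ and $\epsilon_1>0$, there is a nonempty open set of starting points from which exact line searches along (10) generate only noncritical points and converge to the origin. The origin is not a global minimizer, since $f(1,1)=-2<f(0)$.*

*Proof.* Let $q$ be the cubic part of $f$. For $x\ne0$, let $\alpha(x)$ be the angle between $x$ and the nearest coordinate axis.

If $e$ is a unit vector on an axis, then $\nabla q(e)$ is orthogonal to $e$ and has length $3$, and $f(te)$ has second derivative $2+12t^2$. By continuity, there is a $\theta>0$ such that for all unit vectors $e$ with $\alpha(e)\le2\theta$:

(a) the component of $\nabla q(e)$ orthogonal to $e$ has length between $5/2$ and $7/2$;

(b) if $\|m\|\le\theta$, then $t\mapsto f(m+te)$ has second derivative at least $1$ on $\Re$.

Let $x=se$, where $\|e\|=1$, $\alpha(e)\le\theta$, and $s>0$ is small. The estimates below are uniform in $e$. We have
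$$F(x)=2x+\nabla q(x)+O(s^3),\qquad \nabla F(x)=2I+\nabla^2q(x)+O(s^2).$$
Thus $x$ is noncritical and $d_N$ exists. Since $\nabla^2q(x)x=2\nabla q(x)$,
$$x+d_N=\nabla F(x)^{-1}\left[\nabla F(x)x-F(x)\right]=\tfrac12s^2\nabla q(e)+O(s^3).$$
It follows that $\|d_N\|=O(s)$ and $F(x)^Td_N=-2s^2+O(s^3)$. As $\rho>2$, (10) selects $d_N$.

The search line has unit direction $e'=e+O(s)$. Its point $m$ nearest to the origin is the component of $x+d_N$ orthogonal to $e'$. By (a), $s^2\le\|m\|\le2s^2$. Since $m\perp e'$, we have $F(m)^Te'=O(\|m\|^2)$. By (b), the minimizer of $f$ on the line is therefore $x^+=m+O(\|m\|^2)$. Also $\alpha(m)=\alpha(e')$, because a rotation through a right angle preserves $\alpha$.

Hence there are $K,s_0>0$ such that, whenever $0<\|x\|\le s_0$ and $\alpha(x)\le\theta$,
$$0<\|x^+\|\le\tfrac12\|x\|,\qquad \alpha(x^+)\le\alpha(x)+K\|x\|.$$
Decrease $s_0$ so that $2Ks_0\le\theta/2$, and start with $0<\|x^{(0)}\|<s_0$ and $\alpha(x^{(0)})<\theta/2$. By induction, $0<\|x^{(k)}\|\le2^{-k}s_0$ and $\alpha(x^{(k)})\le\theta$ for all $k$. ∎

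Adding $\sum_{i\ge3}(x_i^2+x_i^4)$ to $f$ and starting in the $(x_1,x_2)$-plane gives the same iterates. So the claim of convergence to an $\epsilon$-global minimizer for $n\ge3$ [10, Theorem 20] also fails, for every $\epsilon<2$.

Truncating the line search, as [10] does, is no remedy. Let $\gamma(u)=u^4+u^3+u^2$, which is nonnegative and strictly convex, and take
$$f(x)=\gamma(x_1)+x_2^4-3x_2^3+x_2^2,$$
so that $f(0,1)=-1$. Start at $(u,0)$ with $u\ne0$ small. Both directions in (10) lie along the first axis, where $f\ge0$ and the origin is the only critical point.

The line search routine [10, Algorithm 1] approaches the origin strictly monotonically [10, Theorem 9], unless it takes one of two early exits. These require that $\gamma'''(0)=0$ or that the unit step land at the origin. But $\gamma'''(0)=6$, and
$$u\gamma''(u)-\gamma'(u)=u^2(8u+3)\neq0,\qquad \gamma'(u)-u=u(4u^2+3u+1)\ne0.$$
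So the iterates never reach the origin and never leave the axis.

## 5. A global descent algorithm.

We make two changes to [10, Algorithm 3]. The test is applied at every iterate, and the search along (10) ends at the first stationary point, as in Curry's rule [6]. The acceptance condition (11) below resembles the descent condition of Absil, Mahony, and Andrews [1]. All subproblems are assumed to be solved exactly.

**Algorithm 1.**

Step 0. *Choose $x^{(0)}\in\Re^n$, $\rho>2$, and $\epsilon_1>0$. Set $k:=0$.*

Step 1 (local step). *If $F(x^{(k)})=0$, set $w^{(k)}=x^{(k)}$. Otherwise, let $d=d(x^{(k)})$ and set $w^{(k)}=x^{(k)}+\tau d$, where $\tau$ is the smallest positive zero of the cubic $t\mapsto F(x^{(k)}+td)^Td$.*

Step 2 (test). *Compute $\mu(x^{(k)})$. If it is positive, let $y$ attain the maximum in (7), and set $z^{(k)}=x^{(k)}+t^*y$ with $t^*$ from (2).*

Step 3 (update). *If $\mu(x^{(k)})>0$ and*
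$$f(z^{(k)})+\|F(x^{(k)})\|\,\|z^{(k)}-x^{(k)}\|<f(w^{(k)}), \tag{11}$$
*set $x^{(k+1)}=z^{(k)}$. Otherwise, set $x^{(k+1)}=w^{(k)}$. Set $k:=k+1$ and go to Step 1.*

At a critical point with $\mu>0$, (11) holds automatically. By Theorem 2 and (8), a point is a global minimizer exactly when $F=0$ and $\mu=0$ there. From such a point on, the sequence is constant, and the algorithm may be stopped.

For $n=2$, the next theorem gives the full conclusion of [10, Theorem 18].

**Theorem 5.** *Let $f:\Re^n\to\Re$ be a normal quartic polynomial, and let $\{x^{(k)}\}$ be generated by Algorithm 1.*

(i) *We have $f(x^{(k)})\to f^*$, so every cluster point is a global minimizer.*

(ii) *If $n=2$, or if some cluster point is an isolated point of $X^*$, then the whole sequence converges to a global minimizer.*

(iii) *If $x^{(k)}\to x^*$ and $\nabla F(x^*)$ is nonsingular, then the convergence is quadratic.*

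*Proof.* Write $F_k,\mu_k,r_k$ for the values of $F,\mu,r$ at $x^{(k)}$. Put $\sigma_k=\|z^{(k)}-x^{(k)}\|$ and $\delta_k=f(x^{(k)})-f(x^{(k+1)})$.

The function $f$ decreases along the segment $[x^{(k)},w^{(k)}]$, and $f(x^{(k+1)})\le f(w^{(k)})$. Hence $\delta_k\to0$, and all these segments lie in one compact level set. Let $L$ bound $\|\nabla F\|$ on that set.

(i) If $F_k\neq0$, let $p_k=-F_k^Td/\|d\|$. At distance $s$ along the segment, the slope of $f$ is at most $-p_k+Ls$. So the segment has length at least $p_k/L$, and $\delta_k\ge p_k^2/(2L)$. By (10), either $p_k=\|F_k\|$ or
$$p_k>\epsilon_1\|d\|^{\rho-1}\ge\epsilon_1(\|F_k\|/L)^{\rho-1}.$$
Therefore $F_k\to0$.

If $\mu_k>0$, both outcomes of Step 3 satisfy $f(x^{(k+1)})\le f(z^{(k)})+\sigma_k\|F_k\|$. By (9),
$$\delta_k\ge\sigma_k\left(\frac{\sigma_k\mu_k}{C}-2\|F_k\|\right),\qquad \sigma_k^2\ge\frac{\mu_k}{C}.$$
If $\mu_k$ were bounded away from zero along a subsequence, the same would eventually hold for $\delta_k$. Hence $\mu_k\to0$, and (8) gives $f(x^{(k)})\to f^*$. By compactness, $r_k\to0$.

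(ii) We first show that accepted steps to $z^{(k)}$ become short. If (11) holds, then $\delta_k>\sigma_k\|F_k\|$. Adding the first inequality of (9) gives $2\delta_k>\sigma_k^2\mu_k/C$. Substituting these two bounds in (8), we obtain
$$0<\delta_k\le f(x^{(k)})-f^*\le\delta_k\left(\frac{r_k}{\sigma_k}+2C^2\frac{r_k^2}{\sigma_k^2}\right).$$
This forces $\sigma_k\le2Cr_k$.

Suppose that a cluster point $x^*$ is isolated in $X^*$. For any sufficiently small $\eta>0$, we have $f>f^*$ on the compact shell $\eta\le\|x-x^*\|\le2\eta$. For large $k$, the value $f(x^{(k)})$ is below the minimum of $f$ on the shell, and $2Cr_k<\eta$. Then neither the iterates nor the segments $[x^{(k)},w^{(k)}]$ meet the shell, and a step to $z^{(k)}$ is too short to cross it. So the iterates and segments eventually remain in the ball $\|x-x^*\|<\eta$. Thus $x^{(k)}\to x^*$.

It remains to treat $n=2$ with $X^*$ infinite. By Proposition 1, after a translation, $f=f^*+\kappa g^2$ with $g(x)=x^TBx-1$ and $B$ positive definite. Then
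$$F(x)=4\kappa g(x)Bx,\qquad \nabla F(x)x=\kappa\,(12g(x)+8)Bx.$$
Let $x$ be close to the ellipse $X^*$ but not on it, so that $F(x)\ne0$. The Newton line, if it exists, passes through the origin. The gradient line has direction $Bx$, so it is close to a normal of the ellipse. In either case the search line meets the interior of the ellipse.

On such a line, $g^2$ has exactly three stationary points: two zeros and a local maximizer between them. Step 1 therefore ends at a zero of $g$. Since $r_k\to0$, the sequence reaches $X^*$ in finitely many steps and is then constant.

(iii) We use the comparison with the pure Newton step found in [11, Proposition 2]. The point $x^*$ is isolated in $X^*$. Choose the ball in (ii) so small that $\lambda I\preceq\nabla F\preceq\Lambda I$ on it, with $\lambda>0$.

Let $k$ be large and $x^{(k)}\ne x^*$. Then $d_N$ is small, so $F_k^Td_N\le-\lambda\|d_N\|^2<-\epsilon_1\|d_N\|^\rho$, and (10) selects it. By Taylor's formula,
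$$\|x^{(k)}+d_N-x^*\|=O(\|x^{(k)}-x^*\|^2).$$
The points $w^{(k)}$ and $x^{(k)}+d_N$ lie on one chord of the ball. On that chord $f$ is convex and is stationary at $w^{(k)}$. Hence $f(x^{(k+1)})\le f(w^{(k)})\le f(x^{(k)}+d_N)$, and
$$\frac\lambda2\|x^{(k+1)}-x^*\|^2\le f(x^{(k+1)})-f^*\le\frac\Lambda2\|x^{(k)}+d_N-x^*\|^2=O(\|x^{(k)}-x^*\|^4).\qquad ∎$$

## 6. Concluding remarks.

The fundamental polynomial test follows from the identities (5) and (6). The convergence theorem of [10] is false for the algorithm given there, and its conclusion holds for Algorithm 1. The price is that (7) is solved at every iteration.

For $n=2$, problem (7) is univariate. For $n\ge3$, it is a hard global problem, and Theorem 5 is only a convergence statement under the assumption that it is solved. In that case we have not proved convergence of the whole sequence when no cluster point is isolated in $X^*$. Nor have we repaired the variant [10, Algorithm 5], which replaces (7) by a constrained system of equations.
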